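\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Pol}{\mathcal{R}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SWA}{\mathsf{SWA}}
\newcommand{\erun}{\mathsf{run}}
\newcommand{\eread}{\mathsf{read}}
\newcommand{\eset}{\mathsf{set}}
\newcommand{\ereset}{\mathsf{reset}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dec}{dec}
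\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\prm}{par}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Model-checking in Algorithmic Law and\\ the Tractable Patterns of Stopwatch Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller and Joosten model laws by discrete time stopwatch automata and show that model-checking them is likely intractable. We ask which ways of using stopwatches are tractable. A pattern records when the stopwatches run, are read and are written, ignoring up to two scratch stopwatches. We define the width of a pattern and prove, assuming $\FPT\neq\W[1]$, that the automata following a recursively enumerable set of patterns have fixed-parameter tractable model-checking if and only if the set has bounded width. Guards and actions are arbitrary circuits, and time constants count in unary. The same dichotomy holds for consistency-checking and scheduling. For bounded width the runtime is singly exponential in the number of stopwatches and polynomial in everything else.
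\end{abstract}

\section{Stopwatches and algorithmic law}

A law on working time says how long certain activities may last within certain periods. The European Regulation 561 for truck drivers~\cite{reg} is an example. It limits the driving time between two breaks, between two daily rests and within a calendar week, and it requires shortened weekly rests to be made up later. A case to be judged lists one activity per minute, so it is a word over a finite alphabet.

M\"uller and Joosten~\cite{mj} formalize such laws by {\em stopwatch automata}. These are finite automata with bounded stopwatches that can be halted, read and overwritten. A word is legal if the automaton accepts it.

\subsection{Three computational problems}\label{sec:problems}

Each class $\mathcal C$ of stopwatch automata gives rise to the following problems from~\cite{mj}.

\medskip
\fbox{\parbox{14cm}{
\textsc{Model-checking}\\
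\begin{tabular}{ll}
{\em Input:}& $\A\in\mathcal C$ and a word $w$.\\
{\em Problem:}& is $w\in L(\A)$?
\end{tabular}\\[1ex]
\textsc{Consistency-checking}\\
\begin{tabular}{ll}
{\em Input:}& $\A\in\mathcal C$.\\
{\em Problem:}& is $L(\A)\neq\emptyset$?
\end{tabular}\\[1ex]
\textsc{Scheduling}\\
\begin{tabular}{ll}
{\em Input:}& $\A\in\mathcal C$, a word $w$, a letter $a$ and $n\in\N$.\\
{\em Problem:}& find a word $v$ of length $n$ with $wv\in L(\A)$ that has as many\\
& letters $a$ as possible, or report that no such $wv$ is accepted.
\end{tabular}
}}
\medskip

\noindent An algorithm has to be correct only on automata from $\mathcal C$.

We write $\|\A\|$ for the size of $\A$ and $c_\A$ for its number of stopwatches. We write $t_\A$ for the largest bound of a stopwatch, taken to be at least $2$. The {\em unary size} of an input is
$$
N:=\|\A\|\cdot t_\A\cdot(|w|+n+1),
$$
where $|w|$ and $n$ count as $0$ when absent. Finally, $\prm(\A)$ is the total number of states, letters, stopwatches and transitions. This is the parameter proposed in~\cite{mj}. It does not depend on the time constants, which in actual laws run into the thousands.

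\subsection{Classes of laws}

The model-checker of~\cite{mj} pays a factor of up to $(t_\A+1)^{c_\A}$. For Regulation 561 the relevant product of constants is about $6\cdot10^{39}$. M\"uller and Joosten would like to have $2^{O(c_\A)}\cdot t_\A^{O(1)}$ in its place. They prove that for the class of all stopwatch automata even time $f(\prm(\A))\cdot N^{O(1)}$ is impossible, for every computable $f$, unless the W-hierarchy is contained in $\FPT$.

Their stated aim is to learn which laws can be algorithmic, and a lower bound for all automata leaves this open. One would like a drafting rule that keeps laws tractable however many clauses they have. One would also like to know how liberal such a rule can be.

We consider rules about the {\em use} of stopwatches. Every path through an automaton has a {\em pattern}, which tells in what order stopwatches run, are read and are written. The pattern forgets the states, the letters, the constants, and what is computed from the values read. It also forgets up to two {\em scratch} stopwatches, which the automaton may use freely. This allowance is modest, since two stopwatches cost the algorithms of~\cite{mj} only a polynomial factor.

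A rule is then a set $\Pat$ of patterns. We let $\SWA(\Pat)$ be the class of automata all of whose paths have their pattern in $\Pat$.

\subsection{Contribution and outline}

Assuming $\FPT\neq\W[1]$, we determine for every recursively enumerable $\Pat$ whether the three problems are fixed-parameter tractable for $\SWA(\Pat)$. The answer is given by a single number attached to a pattern, its {\em width}.

Section~\ref{sec:survey} reviews earlier work and states the results. Section~\ref{sec:patterns} defines patterns and their width, and bounds the width of laws with nested periods. Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:lower} discusses the resulting model and proves the lower bound.

\section{Stopwatch automata and various widths}\label{sec:survey}

\subsection{Dichotomies and tree-width}

Our question is modeled on one from database theory. Grohe, Schwentick and Segoufin~\cite{gss} classify conjunctive queries by their underlying graphs: unless $\FPT=\W[1]$, a recursively enumerable class of graphs is tractable just when its tree-width is bounded. Grohe~\cite{grohe} extends this to classes of structures of bounded arity.

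In verification, Madhusudan and Parlato~\cite{mp} explain many decidability results for automata with storage by the bounded tree-width of their computations. Akshay, Gastin and Krishna~\cite{agk} carry this method over to timed automata and timed pushdown automata. Grez et al.~\cite{grez} check a word against a one-clock timed automaton at an amortized cost per letter that is independent of the constants. These papers give sufficient conditions for efficient algorithms, and their clocks never halt. We know of no earlier classification of the tractable patterns of clocks or stopwatches.

\subsection{Sums and branch-width}

A clock shows the difference of two time points, which is naturally drawn as an edge of a graph. A stopwatch shows a sum of arbitrarily many durations. We therefore describe a pattern by a matrix and measure its cuts by rank, as in the rank-width of Oum and Seymour~\cite{os}.

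Cunningham and Geelen~\cite{cg} solve non-negative integer programs of bounded branch-width by dynamic programming. Our algorithm combines their idea with the parsing of tuples of intervals~\cite{seki,agk}. The additional difficulty is that the matrix is not given: the automaton has in general infinitely many paths, each with a matrix of its own.

Fomin et al.~\cite{fprs} prove lower bounds in terms of branch-width for matrices that their reduction constructs. For a dichotomy, the reduction has to work with whatever matrices $\Pat$ provides. The matroid grid theorem of Geelen, Gerards and Whittle~\cite{ggw} finds a grid in them, but only over a finite field. Stopwatches add integers, and over the integers the wires of this grid interfere with each other. Most of the lower bound is devoted to removing the interference.

Three known ideas enter there. Ramsey's theorem makes the interference symmetric, by a finite form of Morley's argument on indiscernibles~\cite{morley}. Messages are encoded as values of polynomials in the interfering coefficients, as in interference alignment~\cite{cj,mgmk}. They are decoded by taking traces, a device used in the repair of Reed--Solomon codes~\cite{gw}.

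\subsection{Model-checking by patterns: summary}

An automaton has {\em width at most $k$} if the patterns of all its paths do. The upper bound needs no complexity-theoretic assumption.

\begin{theorem}\label{thm:upper}
There are algorithms that, given $k\ge1$, solve model-checking, consistency-checking and scheduling for stopwatch automata $\A$ of width at most $k$ in time
$$
\big(2^{c_\A}\cdot N\big)^{O(k^2)}.
$$
\end{theorem}

For fixed $k$, the dependence on $c_\A$ and $t_\A$ is the one asked for in~\cite{mj}. Our main result is that no other recursively enumerable set of patterns is tractable.

\begin{theorem}\label{thm:main}
Assume $\FPT\neq\W[1]$ and let $\Pat$ be a recursively enumerable set of patterns. For each of model-checking, consistency-checking and scheduling, the following are equivalent.
\begin{enumerate}\itemsep=0pt
\item[(a)] $\Pat$ has bounded width.
\item[(b)] The problem for $\SWA(\Pat)$ is solvable in time $2^{O(c_\A)}\cdot N^{O(1)}$.
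\item[(c)] The problem for $\SWA(\Pat)$ is solvable in time $f(\prm(\A))\cdot N^{O(1)}$ for some computable~$f$.
\end{enumerate}
\end{theorem}

In particular, whenever the weak runtime guarantee (c) can be met, so can the strong one~(b). There is no bound on the number of stopwatches that a guard or an action may involve. For model-checking, (a) and (b) stay equivalent when scratch stopwatches are forbidden (Proposition~\ref{prop:noscratch}).

\section{Patterns}\label{sec:patterns}

Informally, the value shown by a stopwatch is a sum. Its terms are the value last written to the stopwatch and the durations for which it has run since. A pattern determines which terms occur in which sums. It has small width if it can be taken apart recursively so that every part consists of few intervals and exchanges few independent sums with the rest.

\subsection{Stopwatch automata}

We recall the model of~\cite{mj}. A {\em stopwatch automaton} $\A$ has a finite set $Q$ of states, among them two distinct states {\em start} and {\em accept}. It has an alphabet $\Sigma$, a labeling $\lambda:Q\to\Sigma$, a finite set $X$ of stopwatches and bounds $\beta:X\to\N$. In each state some of the stopwatches are {\em active}. Finally, $\A$ has finitely many transitions between states. Each carries a {\em guard} and an {\em action}, both Boolean circuits working on the binary representations of stopwatch values.

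A computation begins in {\em start} with all stopwatches at $0$, and makes two kinds of steps.
\begin{enumerate}\itemsep=0pt
\item[--] It can stay in its state $q$ for one time unit. This consumes the letter $\lambda(q)$ and adds $1$ to every stopwatch active in $q$.
\item[--] It can take a transition whose guard is true. This takes no time and updates the stopwatches according to the action.
\end{enumerate}
In both cases the value of $x$ is cut off at $\beta(x)$. The computation ends on reaching {\em accept}. The words consumed by such computations form the language $L(\A)$.

We let each transition name the stopwatches it {\em reads}, those it {\em sets} and those it {\em resets}. Its circuits take the stopwatches read as inputs. A stopwatch that is set receives a value computed by the action, one that is reset receives $0$, and all others keep their values. Any transition can be put in this form, at worst by reading and setting all stopwatches. We also let $\A$ designate at most two stopwatches as {\em scratch}. The others are {\em proper}.

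\subsection{Patterns and their width}

\begin{definition}
An {\em event} is one of
$$
\erun(Y),\qquad \eread(R),\qquad \eset(x),\qquad \ereset(x),
$$
where $x$ is a stopwatch and $Y,R$ are non-empty finite sets of stopwatches. The last two events {\em write} $x$. A {\em pattern} is a finite sequence of events in which no two adjacent run events are equal.

A {\em path} of $\A$ is a walk along transitions from {\em start} to its first visit of {\em accept}, regardless of guards. Its pattern is obtained as follows, considering proper stopwatches only. A state other than {\em accept} contributes $\erun(Y)$ for the set $Y$ of stopwatches active in it. A transition contributes $\eread(R)$ for the set $R$ it reads, followed by its set and reset events in the order it names them. We drop $\erun(\emptyset)$ and $\eread(\emptyset)$, and then replace every stretch of equal run events by a single one.
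\end{definition}

\begin{definition}
Let $\pi$ be a sequence of events with positions $[\ell]=\{1,\ldots,\ell\}$. A {\em source} is a position holding a run or a set event. A {\em reading} is a pair $(j,x)$ such that position $j$ holds $\eread(R)$ with $x\in R$; it {\em lies at} $j$. A source $i$ {\em feeds} $(j,x)$ if
\begin{enumerate}\itemsep=0pt
\item[--] $i<j$ and no event strictly between $i$ and $j$ writes $x$, and
\item[--] event $i$ is $\eset(x)$, or is $\erun(Y)$ with $x\in Y$.
\end{enumerate}
The {\em flow matrix} $F$ of $\pi$ has a row for each reading and a column for each source. An entry is $1$ if the source feeds the reading, and $0$ otherwise.

For $S\subseteq[\ell]$, obtain $F_S$ from $F$ by replacing with $0$ every entry whose reading and source lie both inside or both outside $S$. Let $\alt(S)$ be the number of $j<\ell$ such that exactly one of $j,j+1$ is in $S$. Put
$$
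\rho(S):=\alt(S)+\rk F_S ,
$$
with the rank taken over $\Q$.

A {\em decomposition} of a non-empty finite set is a rooted binary tree whose leaves are its elements. We identify a node with the set of leaves below it. The {\em width} of $\pi$ is the least $k$ such that some decomposition of $[\ell]$ has $\rho(S)\le k$ at all nodes $S$. The empty sequence has width $0$.
\end{definition}

\begin{example}
Suppose time is booked to $n\ge2$ accounts, which are inspected at the end:
$$
\big(\erun(\{x_1\})\cdots\erun(\{x_n\})\big)^{r}\ \eread(\{x_1\})\cdots\eread(\{x_n\}).
$$
For $r=1$ the width is at most $4$. Form the pairs $\{i,n+i\}$ and unite them in the order of~$i$. Note that a left-to-right evaluation would have to remember $n$ values.

For $r=n$ the width exceeds $(n-5)/6$. Indeed, every decomposition has a node $S$ containing between one third and two thirds of the $n^2+n$ positions. If $\alt(S)\le(n-5)/6$, then $S$ and its complement each contain an interval of $2n$ positions, hence $n$ consecutive run events. The $n$ rows of $F_S$ are then non-zero and have disjoint supports, so $\rho(S)\ge n$.
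\end{example}

\begin{lemma}\label{lem:copies}
Let $k\ge3$ and let $\pi$ have width at most $k$. Replacing each run event of $\pi$ by zero or more copies of itself gives a sequence of width at most $k$.
\end{lemma}

\begin{proof}
In a decomposition for $\pi$, replace the leaf of a run event by a tree of intervals of its copies. Remove empty nodes and suppress nodes with one child. At an old node, $\alt$ does not grow, and $F_S$ only has columns duplicated or deleted. At a new node, $\alt(S)\le2$ and all non-zero columns of $F_S$ are equal.
\end{proof}

\subsection{Nested periods}

The {\em period} of a reading $(j,x)$ is the interval $[i,j]$, where $i$ is the last position before $j$ that writes $x$, or $0$ if there is none. Intervals $[i,j]$ and $[i',j']$ {\em cross} if $i<i'<j<j'$, or the same with their roles exchanged.

\begin{proposition}\label{prop:nested}
Let $\pi$ be a pattern, and let $X_0$ contain all but $m$ of its stopwatches. Assume that
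\begin{enumerate}\itemsep=0pt
\item[--] no two periods of readings of stopwatches in $X_0$ cross,
\item[--] every read event contains at most $r$ stopwatches from $X_0$, and
\item[--] there are at most $s$ sets $Y\cap X_0$ for events $\erun(Y)$ of $\pi$.
\end{enumerate}
Then $\pi$ has width at most $r+s+2m+4$.
\end{proposition}

\begin{proof}
We can assume $\ell\ge2$. View $0,\ldots,\ell$ as the corners of a convex polygon, and extend the periods for $X_0$ to a triangulation. This gives a decomposition whose nodes are the sets $S=\{a+1,\ldots,b\}$ for the sides and diagonals $[a,b]$. No period for $X_0$ crosses $[a,b]$, and $\alt(S)\le2$.

Consider a non-zero row $(j,x)$ of $F_S$ with $x\in X_0$ and period $[i,j]$. If $j\in S$, then $i\le a$. For $i=a$ the row is the unit vector of source $a$. For $i<a$ we must have $j=b$, and there are at most $r$ such rows.

If $j\notin S$, then $i\le b<j$, so either $i=b$ or $i\le a$. For $i=b$ the row is the unit vector of source $b$. For $i\le a$ it indicates the events $\erun(Y)$ in $S$ with $x\in Y$. Group the run events in $S$ by $Y\cap X_0$; these rows are sums of the at most $s$ indicator vectors of the groups. So the rows for $X_0$ have rank at most $r+s+2$.

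Finally, a stopwatch outside $X_0$ has at most two distinct non-zero rows in $F_S$: one for its readings in $S$ and one for its readings after $S$.
\end{proof}

\section{Theory of bounded width}\label{sec:upper}

We derive Theorem~\ref{thm:upper} from the following result.

\begin{theorem}\label{thm:inter}
There is an algorithm that, given $k\ge3$, a stopwatch automaton $\A$ of width at most $k$ and a finite automaton $\B$, decides whether $L(\A)\cap L(\B)\neq\emptyset$ in time
$$
\big(2^{c_\A}\cdot t_\A\cdot\|\A\|\cdot\|\B\|\big)^{O(k^2)}.
$$
\end{theorem}

Fix $k,\A,\B$ and write $c=c_\A$ and $t=t_\A$.

\subsection{Traces}

Let $a\oplus b:=\min\{a+b,t\}$. A {\em valuation} maps the proper stopwatches to $\{0,\ldots,t\}$, and $\oplus$ acts on valuations pointwise. For a possibly partial valuation $\xi$, let $\xi[W{:=}0]$ be $0$ on $W$ and equal to $\xi$ elsewhere.

A {\em trace} is a sequence of events with values. A run event has value $1$, a set event has a value in $\{0,\ldots,t\}$, and $\eread(R)$ has as value a partial valuation with domain $R$. A trace $\tau$ is executed from a valuation $\xi$ as follows. The event $\erun(Y)$ adds its value to the stopwatches in $Y$, using $\oplus$. Set and reset events overwrite their stopwatch, and read events change nothing. The result is $\tau(\xi)$. The trace is {\em valid from} $\xi$ if the value of every read event agrees with the current valuation.

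If $W$ is the set of stopwatches written by $\tau$, then
\begin{equation}\label{eq:add}
\tau(\xi\oplus\xi')=\tau(\xi)\oplus\xi'[W{:=}0].
\end{equation}
Let $d$ be the vector of the values of the sources of $\tau$. When $\tau$ is executed from $0$, the value of $x$ at a reading $(j,x)$ is $\min\{t,(Fd)_{(j,x)}\}$.

Call a partial function into $\{0,\ldots,t\}$ {\em simple} if its restriction to the arguments where it is smaller than $t$ is a rational linear combination of $k$ vectors with entries $0,1$. We use two observations.
\begin{enumerate}\itemsep=0pt
\item[(S1)] If $B$ is a $0/1$ matrix of rank at most $k$ and $d$ is a vector over $\N$, then $Bd$ cut off at $t$ is simple. This is because $k$ columns span the column space of $B$.
\item[(S2)] The simple partial functions on an $n$-element set can be listed in time $2^{O(kn)}t^{O(k)}$. Choose the domain, the arguments with value $t$ and the $k$ vectors. Then choose the values at $k$ or fewer arguments that determine an element of their span.
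\end{enumerate}

\begin{lemma}\label{lem:nfa}
In time $(2^ct)^{O(k)}(\|\A\|\cdot\|\B\|)^{O(1)}$ one can compute a finite automaton $\D$ over events with values such that:
\begin{enumerate}\itemsep=0pt
\item[(i)] if $\D$ accepts a trace valid from $0$, then $L(\A)\cap L(\B)\neq\emptyset$;
\item[(ii)] if $L(\A)\cap L(\B)\neq\emptyset$, then $\D$ accepts a trace of width at most $k$ that is valid from $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The main states of $\D$ consist of a state $q$ of $\A$, values for the scratch stopwatches, and a state of $\B$. The initial ones combine {\em start}, zeros and an initial state of $\B$. The final ones combine {\em accept} with a final state of $\B$. For $q\neq\textit{accept}$ there are two kinds of moves.

One unit of time advances the active scratch stopwatches and lets $\B$ consume $\lambda(q)$. This move is labeled by the run event of $q$, if there is one.

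Let $\delta$ be a transition from $q$, and let $R$ be the set of proper stopwatches it reads. For each simple $\eta$ with domain $R$, evaluate the circuits of $\delta$ on the scratch values and on $\min\{\eta(x),\beta(x)\}$ for $x\in R$. If the guard is true, add a path through new states to the resulting main state. The path spells the events of $\delta$. Its read event has value $\eta$, and its set events have the values assigned by the action.

Finally remove unlabeled moves in the usual way. The time bound follows from (S2).

Along a trace valid from $0$ with current valuation $\xi$, a proper stopwatch $x$ of $\A$ shows $\min\{\xi(x),\beta(x)\}$. This gives (i). Conversely, a computation of $\A$ on a word in $L(\B)$ yields a trace valid from $0$. Its events arise from the pattern of a path as in Lemma~\ref{lem:copies}, so it has width at most $k$. Singletons are nodes of every decomposition, so the rows of any one read event have rank at most $k$. By (S1) all values of read events are simple, and $\D$ accepts the trace.
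\end{proof}

\subsection{Interfaces}

We build traces of $\D$ from parts, where a part is a union of few intervals. An interface describes what a part and its surroundings contribute to each other's readings.

\begin{definition}
An {\em interface} is a sequence of {\em slots}, each {\em inner} or {\em outer}. Slot $j$ has a set $W_j$ of proper stopwatches and a partial valuation $\eta_j$. An inner slot also has a pair of states of $\D$. The interface is {\em simple} if $(j,x)\mapsto\eta_j(x)$ is simple.

Suppose a trace $\tau_j$ is chosen for each inner slot $j$. Put $\gamma_1:=0$ and
$$
\gamma_{j+1}:=\begin{cases}\tau_j(\gamma_j)&\text{if $j$ is inner,}\\ \gamma_j[W_j{:=}0]&\text{if $j$ is outer.}\end{cases}
$$
The chosen traces are a {\em filling} if the following hold.
\begin{enumerate}\itemsep=0pt
\item[(F1)] For inner $j$, the trace $\tau_j$ labels a path of $\D$ between the two states of the slot, and it writes exactly the stopwatches in $W_j$.
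\item[(F2)] For inner $j$, the trace $\tau_j$ is valid from every $\xi$ that equals $\gamma_j\oplus\eta_j$ on $\dom\eta_j$.
\item[(F3)] For outer $j$, the valuation $\gamma_j$ equals $\eta_j$ on $\dom\eta_j$.
\end{enumerate}
\end{definition}

So $\eta_j$ is what the part expects to receive if $j$ is inner, and what it supplies if $j$ is outer.

An interface $I'$ {\em divides} slot $j$ of $I$ if it arises by replacing $j$ with two consecutive slots $j',j''$ of the same kind such that
$$
W_j=W_{j'}\cup W_{j''},\qquad \eta_{j'}\subseteq\eta_j,\qquad \eta_{j''}\subseteq\eta_j[W_{j'}{:=}0].
$$
If $j$ is inner with states $(q,q'')$, then $j',j''$ must have states $(q,q')$ and $(q',q'')$ for some $q'$.

An interface $I$ {\em merges} $I^1$ and $I^2$ if the three have the same number of slots, the same sets $W_j$ and the same sets $\dom\eta_j$, and the following hold. The inner slots of $I$, with their states, are the disjoint union of those of $I^1$ and $I^2$. Moreover, on $\dom\eta_j$,
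\begin{equation}\label{eq:merge}
\begin{array}{ll}
\eta^1_j=\eta^2_j\oplus\eta_j&\text{if $j$ is inner in $I^1$,}\\
\eta^2_j=\eta^1_j\oplus\eta_j&\text{if $j$ is inner in $I^2$,}\\
\eta_j=\eta^1_j\oplus\eta^2_j&\text{if $j$ is outer in $I$.}
\end{array}
\end{equation}

We derive interfaces by four rules, allowing only simple interfaces with at most $2k+1$ slots.
\begin{enumerate}\itemsep=0pt
\item[(R1)] Derive $I$ if it has exactly one inner slot and has a filling by a single event.
\item[(R2)] From $I$ derive $I'$ if $I'$ divides an outer slot of $I$.
\item[(R3)] From $I'$ derive $I$ if $I'$ divides an inner slot of $I$.
\item[(R4)] From $I^1$ and $I^2$ derive $I$ if $I$ merges them.
\end{enumerate}
A {\em goal} is an interface with a single slot such that this slot is inner, its states are an initial and a final state of $\D$, and $\eta_1$ is $0$ on its domain.

\begin{lemma}\label{lem:sound}
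Every derivable interface has a filling.
\end{lemma}

\begin{proof}
For (R1) there is nothing to show. For (R2) keep the filling. We have $\gamma_{j'}=\gamma_j$ and $\gamma_{j''}=\gamma_j[W_{j'}{:=}0]$, so (F3) holds at both new slots. The valuations at later slots do not change.

For (R3) put $\tau_j:=\tau_{j'}\tau_{j''}$. Only (F2) at $j$ needs checking. Let $\xi$ equal $\gamma_j\oplus\eta_j$ on $\dom\eta_j$. Then $\tau_{j'}$ is valid from $\xi$. Let $x\in\dom\eta_{j''}$. If $x\in W_{j'}$, then $\tau_{j'}(\xi)(x)=\gamma_{j''}(x)$ and $\eta_{j''}(x)=0$. Otherwise $\eta_{j''}(x)=\eta_j(x)$, and \eqref{eq:add} gives $\tau_{j'}(\xi)(x)=\gamma_{j''}(x)\oplus\eta_j(x)$. In both cases $\tau_{j'}(\xi)$ equals $\gamma_{j''}\oplus\eta_{j''}$ at $x$. Hence $\tau_{j''}$ is valid from $\tau_{j'}(\xi)$.

For (R4) unite the two fillings. By \eqref{eq:add} and induction on $j$ we have $\gamma_j=\gamma_j^1\oplus\gamma_j^2$. If $j$ is outer in $I$, then (F3) follows from the last line of \eqref{eq:merge}. If $j$ is inner in $I^1$, then it is outer in $I^2$. So on $\dom\eta_j$ we have
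$$
\gamma_j\oplus\eta_j=\gamma^1_j\oplus\eta^2_j\oplus\eta_j=\gamma^1_j\oplus\eta^1_j,
$$
and (F2) is inherited from $I^1$. The remaining case is symmetric.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\D$ accepts a non-empty trace of width at most $k$ that is valid from $0$, then a goal is derivable.
\end{lemma}

\begin{proof}
Fix the trace, an accepting path of $\D$ for it, and a decomposition with $\rho\le k$ at all nodes. Let $\mathcal B$ be a partition of the positions into intervals, called {\em blocks}, and let $S$ be a union of blocks. Define $\gamma^S_j$ by executing from $0$ the events before block $j$, with the values of all sources outside $S$ replaced by $0$. Then
\begin{enumerate}\itemsep=0pt
\item[(a)] $\gamma^{S\cup S'}_j=\gamma^S_j\oplus\gamma^{S'}_j$ for disjoint $S,S'$;
\item[(b)] $\gamma^S_{j+1}=\gamma^S_j[W_j{:=}0]$ if block $j$ is disjoint from $S$ and writes exactly $W_j$.
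\end{enumerate}
A stopwatch is {\em exposed} in a block if the block reads it before any write to it in that block.

The interface $I(S,\mathcal B)$ has one slot for each block, inner for the blocks within $S$. The sets $W_j$ and the states are taken from the trace and its path. Let $\bar S$ be the complement of~$S$. We let $\eta_j$ be $\gamma^{\bar S}_j$ for inner $j$ and $\gamma^S_j$ for outer $j$, in both cases restricted to the stopwatches exposed in block $j$.

These interfaces have four properties.

First, $I(S,\mathcal B)$ is simple if $\rho(S)\le k$. Indeed, let $x$ be exposed in block $j$ and let $(i,x)$ be its first reading there. Then $\eta_j(x)=\min\{t,(F_Sd)_{(i,x)}\}$, so (S1) applies.

Second, the blocks within $S$ are a filling. Conditions (F1) and (F3) hold by definition and (b). For (F2), note that $\gamma^S_j\oplus\gamma^{\bar S}_j$ is the actual valuation before block $j$, by (a). Whether a block is valid from a valuation depends only on the exposed stopwatches.

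Third, cutting a block in two divides its slot. A stopwatch exposed in the first half is exposed in the whole block. A stopwatch exposed in the second half is either written in the first half or exposed in the whole block. The values agree as required by (b).

Fourth, $I(S_1\cup S_2,\mathcal B)$ merges $I(S_1,\mathcal B)$ and $I(S_2,\mathcal B)$ for disjoint $S_1,S_2$. This is (a).

Let $\mathcal B_S$ be the partition into the maximal intervals of $S$ and of $\bar S$. We show by induction that $I(S,\mathcal B_S)$ is derivable for every node $S$. For a leaf use (R1). Let $S$ have children $S_1,S_2$, and let $\mathcal B$ be the common refinement of $\mathcal B_{S_1}$ and $\mathcal B_{S_2}$. It has at most $2k+1$ blocks.

Passing from $\mathcal B_{S_1}$ to $\mathcal B$ cuts only blocks outside $S_1$, because $S_2$ is disjoint from $S_1$. So repeated use of (R2) gives $I(S_1,\mathcal B)$, and likewise $I(S_2,\mathcal B)$. Now (R4) gives $I(S,\mathcal B)$. No two blocks of $\mathcal B$ outside $S$ are adjacent, so repeated use of (R3) gives $I(S,\mathcal B_S)$.

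At the root we obtain a goal.
\end{proof}

\subsection{The algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Compute $\D$, and answer yes if it accepts the empty trace. Otherwise compute all derivable interfaces, and answer yes if there is a goal among them. A filling of a goal is a trace accepted by $\D$ and valid from $0$. So the answer is correct by Lemmas~\ref{lem:nfa}, \ref{lem:sound} and~\ref{lem:complete}.

By (S2) there are at most $2^{O(k^2c)}\,t^{O(k)}\,\|\D\|^{O(k)}$ simple interfaces with at most $2k+1$ slots. Each rule involves at most three of them and is checked in polynomial time. For (R1), observe that (F2) for a single event is trivial unless the event is a read event. In that case it says that the value of the event is a restriction of $\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We can assume $k\ge3$. For model-checking let $\B$ accept just $w$, and for consistency-checking let it accept all words.

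For scheduling, take a number $i$ and a word $v_0$. Let $\B$ accept the words $wv$ such that $v$ has length $n$, starts with $v_0$ and has at least $i$ letters $a$. Such a $\B$ has polynomial size. With $v_0$ empty, find the largest $i\le n$ for which the intersection is non-empty, if there is one. Then extend $v_0$ one letter at a time, keeping the intersection non-empty.
\end{proof}

\section{Discussion and a converse}\label{sec:lower}

\subsection{Summary}

M\"uller and Joosten judge a model of algorithmic law by three criteria. We apply them to automata of bounded width.

\paragraph{Expressivity}
Every regular language is accepted with a single stopwatch~\cite{mj}, and we may declare it scratch. So width $0$ already has the expressive power of monadic second-order logic over words. Bounding the width limits only how succinctly a law can be written.

\paragraph{Naturality}
Proposition~\ref{prop:nested} gives a drafting rule that can be stated without matrices. A law may have arbitrarily many limits on arbitrarily many levels of periods, provided that the periods are nested, the limits are checked a few at a time, and few kinds of activity are distinguished. A bounded number of stopwatches may break the rule. If the activity of the other stopwatches depends only on the current letter, then $s\le|\Sigma|$.

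Regulation 561 suggests such a rule. Driving periods lie within days, and days lie between weekly rests, while calendar weeks and compensation deadlines cut across them. We do not claim a faster algorithm for this one regulation. Our results concern how the complexity grows over a family of laws.

\paragraph{Tractability}
The exponent in Theorem~\ref{thm:upper} depends only on the width. The algorithms need an upper bound $k$ on it. If $k$ is too small they may miss an accepting computation, but they never report one that does not exist.

We leave three questions open: how to compute the width of a given automaton, how fast the exponent must grow along a given set of patterns, and how to classify automata whose state graph is prescribed and which have no scratch stopwatches.

\subsection{A lower bound}

\textsc{Clique} asks whether a graph $G$ has $k$ pairwise adjacent vertices. It is $\W[1]$-complete with parameter $k$, see~\cite{fg}.

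\begin{theorem}\label{thm:lower}
Let $\Pat$ be a recursively enumerable set of patterns of unbounded width. There are a computable function $f$ and an algorithm that maps $(G,k)$, in time $f(k)\cdot|G|^{O(1)}$, to an automaton $\A\in\SWA(\Pat)$ and a word $w$ such that
$$
\prm(\A)\le f(k),\qquad t_\A\le f(k)\cdot|G|^{O(1)},
$$
and the following are equivalent: $G$ has a $k$-clique; $w\in L(\A)$; $L(\A)\neq\emptyset$. The automaton has a one-letter alphabet and a single path.
\end{theorem}

We need some matroid theory, for which we refer to~\cite{oxley}. Let $B$ be a $0/1$ matrix, and let $E$ be the set of its columns and rows. Take one variable for each column. To each $e\in E$ attach a linear form $L_e$ with integer coefficients: the variable itself if $e$ is a column, and the form given by the entries if $e$ is a row. Let $M(B)$ be the matroid on $E$ represented by these forms {\em modulo~$3$}, with rank function $r$.

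For $Z\subseteq E$, obtain $B_Z$ from $B$ by replacing with $0$ every entry whose row and column lie both inside or both outside $Z$. The rank $r(Z)$ is the number of columns in $Z$ plus the rank modulo $3$ of the submatrix with rows in $Z$ and columns outside $Z$. Hence
$$
r(Z)+r(E\setminus Z)-r(E)=\text{the rank of $B_Z$ modulo $3$}.
$$
Up to an additive constant, the {\em branch-width} of $M(B)$ is the least $b$ such that this number is at most $b$ at all nodes $Z$ of some decomposition of $E$.

\begin{theorem}[\cite{ggw}]\label{thm:grid}
For every finite field and every planar graph $H$ there is a number $b$ such that every matroid representable over that field with branch-width at least $b$ has the cycle matroid of $H$ as a minor.
\end{theorem}

A {\em list system} for $B$ consists of a modulus $m$ and sets $U_e\subseteq\Z_m$ for $e\in E$, where $\Z_m=\Z/m\Z$. A {\em solution} is a vector $x$ over $\Z_m$ with $L_e(x)\in U_e$ for all $e$. We first encode \textsc{Clique} by list systems, and then list systems by automata.

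\subsection{Sending messages through interference}

The {\em norm} of an integer polynomial is the sum of the absolute values of its coefficients. Call a tuple $(z_1,\ldots,z_g)$ of points in $\Q^d$ {\em $h$-symmetric} if
$$
P(z_1,\ldots,z_g)=0\quad\text{implies}\quad P(z_{\sigma(1)},\ldots,z_{\sigma(g)})=0
$$
for every permutation $\sigma$ of $[g]$ and every integer polynomial $P$ in $gd$ variables of degree and norm at most $h$. We regard matrices as points.

\begin{lemma}\label{lem:ramsey}
There is a computable function $\mathrm{Ram}$ such that every sequence of $\mathrm{Ram}(g,d,h)$ points in $\Q^d$ has an $h$-symmetric subsequence of length $g$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the finite set of polynomials in question, and let $D:=(h+1)^d+1$. Color each increasing $g$-tuple of indices by the set of polynomials in $\Pi$ that vanish on the corresponding points. By Ramsey's theorem, a long enough sequence has a subsequence of length $g+2D$ on which the color is constant, say $\Pi_0$. It suffices to show that $\Pi_0$ is closed under exchanging the $i$-th and the $(i+1)$-th block of $d$ variables.

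Suppose this fails for some $P\in\Pi_0$. Substitute the first $i-1$ and the last $g-i-1$ points of the subsequence for the other blocks of $P$. This gives a polynomial $P'(y,y')$. Let $y_1,\ldots,y_{2D}$ be further points of the subsequence, in order, from between those substituted. Then $P'(y_j,y_{j'})$ is zero for $j<j'$ and non-zero for $j>j'$.

So the $D\times D$ matrix with entries $P'(y_{2j},y_{2j'-1})$ is triangular with non-zero diagonal. But its rank is at most the number of monomials in $y$ of degree at most $h$, which is less than~$D$.
\end{proof}

In the next lemma, think of $(T_bx)_a$ as the signal received at point $b$ of wire $a$. Modulo $3$ this signal is just $x_a$, but over $\Q$ it may depend on all coordinates of $x$. The lemma sends $g$ independent messages nevertheless, each to two points of its wire. What matters is that the exponent $9$ does not depend on $g$.

\begin{lemma}\label{lem:channel}
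For every $g$ one can compute a number $h(g)$ with the following property. Let $T_1,\ldots,T_g$ be rational $g\times g$ matrices with denominators prime to $3$, each congruent to the identity modulo $3$. Assume that $(T_1,\ldots,T_g)$ is $h(g)$-symmetric, and let $\sigma$ be a permutation of $[g]$ with $\sigma^2=\mathrm{id}$.

Then there is a number $K$, computable from these data, such that for every $n\ge1$ and every prime $p\ge Kn^9$ there are $U\subseteq\Z_p$ and $\dec:\Z_p\to[n]$ satisfying:
\begin{enumerate}\itemsep=0pt
\item[(i)] $\dec\big((T_ax)_a\big)=\dec\big((T_{\sigma(a)}x)_a\big)$ for all $x\in U^g$ and $a\in[g]$;
\item[(ii)] for every $v\in[n]^g$ there is $x\in U^g$ with $\dec\big((T_ax)_a\big)=v_a$ for all $a\in[g]$.
\end{enumerate}
Here the matrices are reduced modulo $p$. Both $U$ and $\dec$ can be computed in time $K\cdot p^{O(1)}$.
\end{lemma}

\begin{proof}
Let $Z_1,\ldots,Z_g$ be $g\times g$ matrices of distinct variables. For an integer polynomial $P$ in these variables, write $P(T)$ for its value at $T_1,\ldots,T_g$. Obtain $P^\sigma$ by substituting $Z_{\sigma(b)}$ for $Z_b$ for all $b$. Call $P$ {\em invariant} if $P^\sigma=P$.

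Put $\nu:=2^{g+1}g!$. Let $\Pol_i$ be the set of polynomials of degree at most $\nu i$ and norm at most~$\nu^i$. Define the increasing sequences of sets
$$
\Gamma_i:=\{P(T)\mid P\in\Pol_i\},\qquad \Gamma_i^\sigma:=\{P(T)\mid P\in\Pol_i\text{ invariant}\}.
$$

{\em Step 1: a level of slow growth.} We claim that $|\Gamma_i|\le|\Gamma^\sigma_{i+1}|^2$. If $T_b=T_{\sigma(b)}$ for all $b$, then $P(T)$ is half the value of the invariant polynomial $P+P^\sigma$, and the claim follows. Otherwise some variable $z$ is such that $\theta:=z-z^\sigma$ has $\theta(T)\neq0$. For $P\in\Pol_i$, both $P+P^\sigma$ and $\theta\cdot(P-P^\sigma)$ are invariant and lie in $\Pol_{i+1}$. Their two values determine $P(T)$. This proves the claim.

We have $|\Gamma_0^\sigma|=3$, and for fixed $g$ the number $\log|\Pol_i|$ is bounded by a polynomial in~$i$. If $|\Gamma^\sigma_{i+3}|>|\Gamma^\sigma_i|^2$ held for all $i<3j$, then $|\Gamma^\sigma_{3j}|\ge3^{2^j}$, which is impossible for large $j$. So there is $i_0$, computable from $g$ alone, such that $|\Gamma^\sigma_{i+3}|\le|\Gamma^\sigma_i|^2$ for some $i\le i_0$. Fix such an $i$ and put $\mu:=|\Gamma_i^\sigma|$. Then
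\begin{equation}\label{eq:growth}
\mu\ge3\qquad\text{and}\qquad|\Gamma_{i+2}|\le\mu^4.
\end{equation}
We let $h(g):=\nu^{i_0+3}$. This bounds the degree and the norm of all polynomials in $\Pol_{i+3}$.

{\em Step 2: traces.} Define $\tr:\Gamma_{i+2}\to\Q$ by
$$
\tr(P(T)):=P(T)+P^\sigma(T)\qquad\text{for }P\in\Pol_{i+2}.
$$
This is well defined. If $P_1,P_2\in\Pol_{i+2}$ have the same value, then $P_1-P_2\in\Pol_{i+3}$ vanishes at~$T$. By symmetry, so does $P_1^\sigma-P_2^\sigma$.

Let $\Theta$ be the matrix whose $a$-th row is the $a$-th row of $Z_a+Z_{\sigma(a)}$. Its entries are invariant. Modulo $3$, the matrix $\Theta(T)$ is twice the identity. So $\delta:=\det\Theta(T)$ is non-zero.

Let $x\in(\Gamma^\sigma_{i+1})^g$, and write $x=V(T)$ for a vector $V$ of invariant polynomials in $\Pol_{i+1}$. Then $(T_bx)_a$ is the value of $(Z_bV)_a\in\Pol_{i+2}$, and $\sigma$ maps this polynomial to $(Z_{\sigma(b)}V)_a$. Since $\sigma^2=\mathrm{id}$, it follows that
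\begin{equation}\label{eq:trace}
\tr\big((T_ax)_a\big)=\big(\Theta(T)\,x\big)_a=\tr\big((T_{\sigma(a)}x)_a\big).
\end{equation}

Now let $y\in(\Gamma_i^\sigma)^g$, and put $x:=\adj(\Theta(T))\,y$. The entries of the adjugate $\adj(\Theta)$ are invariant, of degree at most $g-1$ and norm at most $2^{g-1}(g-1)!$. Hence $x\in(\Gamma^\sigma_{i+1})^g$, and the common value in \eqref{eq:trace} is $\delta y_a$.

So $g$ arbitrary messages from a set of size $\mu$ can be sent, and by \eqref{eq:growth} all signals lie in a set of size at most $\mu^4$.

{\em Step 3: longer messages.} Let $s\ge1$ be least with $\mu^s\ge n$. Then $s\le\mu^s\le\mu n$. Choose $K>\mu^9$ larger than all denominators of entries of the $T_b$, and larger than the absolute values of all numerators of differences of elements of $\Gamma_{i+2}$. Then reduction modulo $p$ is defined on all numbers $P(T)$, and it is injective on $\Gamma_{i+2}$.

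For $\omega\in\Z_p$ consider
$$
\chi:(\Gamma_{i+2})^s\to\Z_p,\qquad \chi(y_1,\ldots,y_s):=\sum_{j=1}^s\omega^{j-1}y_j .
$$
Two distinct tuples have the same image for fewer than $s$ values of $\omega$. By \eqref{eq:growth} there are at most $(\mu n)^4$ tuples. Since $s(\mu n)^8\le(\mu n)^9<p$, some $\omega$ makes $\chi$ injective. We find it by trying all.

Let $\varphi:\Q^s\to[n]$ map $(\Gamma_i^\sigma)^s$ onto $[n]$ and everything else to $1$. Put
$$
U:=\chi\big((\Gamma^\sigma_{i+1})^s\big),\qquad
\dec\big(\chi(y_1,\ldots,y_s)\big):=\varphi\big(\tr(y_1)/\delta,\ldots,\tr(y_s)/\delta\big),
$$
and let $\dec$ be $1$ outside the image of $\chi$.

The vectors $x\in U^g$ are precisely the reductions of $\sum_j\omega^{j-1}x^{(j)}$ with $x^{(1)},\ldots,x^{(s)}\in(\Gamma^\sigma_{i+1})^g$. By linearity,
$$
(T_bx)_a=\chi\big((T_bx^{(1)})_a,\ldots,(T_bx^{(s)})_a\big).
$$
So (i) follows from \eqref{eq:trace}. For (ii), choose $y^{(1)},\ldots,y^{(s)}\in(\Gamma_i^\sigma)^g$ with $\varphi(y^{(1)}_a,\ldots,y^{(s)}_a)=v_a$ for all $a$, and take $x^{(j)}:=\adj(\Theta(T))\,y^{(j)}$. The time bound holds after enlarging $K$ to cover Steps 1 and 2.
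\end{proof}

\subsection{From cliques to list systems}

Let $H_q$ be the $2q\times2q$ grid together with the diagonal edges $e_{ab}$ from $(2a-1,2b-1)$ to $(2a,2b)$, for $a,b\in[q]$. This graph is planar.

\begin{lemma}\label{lem:lists}
There are a computable function $q$ and an algorithm with the following behavior. Its input is a graph $G$, a number $k$, and a $0/1$ matrix $B$ such that $M(B)$ has the cycle matroid of $H_{q(k)}$ as a minor. Its output is a list system for $B$ that has a solution if and only if $G$ has a $k$-clique. The runtime and the modulus are at most $f(k,B)\cdot|G|^{O(1)}$ for a computable $f$.
\end{lemma}

\begin{proof}
Put $g:=k^2$ and $h:=h(g)$. Let
$$
q_1:=\mathrm{Ram}(g,g^2,h),\qquad q:=q(k):=\max\{q_1,\mathrm{Ram}(g,q_1^2,h)\}.
$$
The objects that depend only on $k$ and $B$ are found by exhaustive search.

{\em Rows and columns.} We regard the diagonals $e_{ab}$ as elements of $M(B)$. In $H_q$, contract the grid edges that change the second coordinate and delete the other grid edges. What remains is a disjoint union of $q$ bundles of parallel edges, the $a$-th being $\{e_{ab}\mid b\in[q]\}$.

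This minor of $M(B)$ can be obtained by contracting an independent set $C$ and deleting a coindependent set. Writing $f_a:=e_{a1}$, it follows that $C\cup\{f_1,\ldots,f_q\}$ is a basis of $M(B)$. The corresponding forms have a determinant prime to $3$. So every $L_e$ is a rational combination of them with denominators prime to $3$.

Since $e_{ab}$ is parallel to $f_a$ in $M(B)/C$, there are signs $\varepsilon_{ab}=\pm1$ and $q\times q$ matrices $T_b$, congruent to the identity modulo $3$, such that
\begin{equation}\label{eq:expand}
\varepsilon_{ab}L_{e_{ab}}=\sum_{a'\in[q]}T_b(a,a')\,L_{f_{a'}}+\text{a combination of the $L_e$ with $e\in C$}.
\end{equation}
Exchanging the two coordinates of the grid gives a second basis, signs $\varepsilon'_{ab}$ and matrices $T'_a$. Here the coefficients of $\varepsilon'_{ab}L_{e_{ab}}$ form row $b$ of $T'_a$.

Apply Lemma~\ref{lem:ramsey} twice. First choose $J\subseteq[q]$ of size $g$ such that the $T_b$ for $b\in J$, restricted to the rows and columns in $[q_1]$, are $h$-symmetric. Then choose $I\subseteq[q_1]$ of size $g$ such that the $T'_a$ for $a\in I$, restricted to the rows and columns in $J$, are $h$-symmetric. The first family stays $h$-symmetric when it is restricted further to $I$. From now on we use the restricted matrices, and we renumber both $I$ and $J$ as $[g]$.

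{\em Channels.} Let $\sigma$ be a permutation of $[g]$ with $\sigma^2=\mathrm{id}$, and let $n:=|V(G)|^2$. Take a prime $p$, a set $U$ and a map $\dec$ from Lemma~\ref{lem:channel} for the $T_b$. Choose $p$ so large that the two bases remain bases modulo $p$.

Impose the following conditions on a vector $x$ over $\Z_p$. The forms $L_{f_a}$ for the $g$ chosen indices $a$ take values in $U$, and all other forms of the first basis take the value $0$. The vector $\bar x$ of these $g$ values can be any element of $U^g$. By \eqref{eq:expand}, we have $\varepsilon_{ab}L_{e_{ab}}(x)=(T_b\bar x)_a$. Say that $e_{ab}$ {\em receives} $\dec(\varepsilon_{ab}L_{e_{ab}}(x))$.

By Lemma~\ref{lem:channel}, the elements $e_{aa}$ can be made to receive arbitrary messages in $[n]$, and $e_{a,\sigma(a)}$ always receives the same as $e_{aa}$. We call this a {\em row channel} for $\sigma$. The second basis similarly gives a {\em column channel} for $\sigma$. There, $e_{\sigma(b),b}$ always receives the same as $e_{bb}$.

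{\em The list system.} Identify $[g]$ with the set of cells $(i,j)\in[k]^2$, and $[n]$ with the set of pairs of vertices of $G$. A pair $(v,v')$ is {\em admissible} for $(i,j)$ if either $i=j$ and $v=v'$, or $i\neq j$ and $vv'$ is an edge. Pairs for $(i,j)$ and $(i,j+1)$ are {\em compatible} if their first components agree. Pairs for $(i,j)$ and $(i+1,j)$ are compatible if their second components agree. Then $G$ has a $k$-clique if and only if the cells can be given admissible pairs such that those of neighboring cells are compatible.

The neighbor relation is the union of four matchings. View each as a permutation $\sigma$ that fixes the unmatched cells. For each take a row channel and a column channel, using eight distinct primes. By Bertrand's postulate, the product $m$ of the primes can be kept below $f(k,B)\cdot n^{72}$.

The list $U_e\subseteq\Z_m$ is the set of values of $L_e$ that satisfy all of the following conditions concerning $e$.
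\begin{enumerate}\itemsep=0pt
\item[--] For each channel, the residue modulo its prime obeys the conditions on the basis.
\item[--] The element $e_{aa}$ receives the same pair in all eight channels, and this pair is admissible for $a$.
\item[--] Suppose $b=\sigma(a)\neq a$ for one of the four permutations. Then $e_{ab}$ receives compatible pairs for $a$ and $b$ in the row channel and the column channel for $\sigma$, respectively.
\end{enumerate}
Each condition depends on the value of just one form, so this is a list system.

Given a solution, assign to cell $a$ the pair received by $e_{aa}$. In the third condition, $e_{ab}=e_{a,\sigma(a)}=e_{\sigma(b),b}$ receives the pairs of $a$ and of $b$. So these are compatible, and $G$ has a $k$-clique. Conversely, given a $k$-clique, send the corresponding pairs in all eight channels. The Chinese remainder theorem combines the eight vectors into a solution.
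\end{proof}

\subsection{From list systems to automata}

Let $\pi$ be a pattern of length $\ell\ge1$ with flow matrix $F$. We extend $F$ to a $0/1$ matrix $\hat F$ that also reflects the order of the positions. Its columns are variables $d_i$ for the sources $i$ and further variables $u_1,\ldots,u_{\ell+1}$. Its rows are the readings and new rows $v_1,\ldots,v_\ell$, with
$$
L_{(j,x)}:=u_j+(Fd)_{(j,x)},\qquad L_{v_j}:=u_j+u_{j+1}+d_j .
$$
The term $d_j$ is omitted if $j$ is not a source. The {\em rank} of a read event is the rank over $\Q$ of its rows in $F$.

\begin{lemma}\label{lem:widths}
Let $r\ge1$, and suppose all read events of $\pi$ have rank at most $r$. Suppose the columns and rows of $\hat F$ have a decomposition such that $\hat F_Z$ has rank at most $b$ modulo $3$ at every node~$Z$. Then $\pi$ has width at most $3^b+4b(r+1)$.
\end{lemma}

\begin{proof}
Restrict the decomposition to the leaves $u_1,\ldots,u_\ell$, removing empty nodes and suppressing nodes with one child. This gives a decomposition of $[\ell]$. Each of its nodes has the form $S=\{j\in[\ell]\mid u_j\in Z\}$ for a node $Z$ of the given one.

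Call $j\in[\ell]$ {\em broken} if column $u_j$ or row $v_j$ of $\hat F_Z$ is non-zero. The columns $u_j$ with $j$ of a fixed parity have disjoint supports, so at most $b$ of them are non-zero. The same holds for the rows $v_j$. Hence at most $4b$ positions are broken.

Let $j$ be unbroken. Then $v_j$, $u_{j+1}$, the readings at $j$, and $d_j$ if it exists, all lie on the same side of $Z$ as $u_j$. In particular, $\alt(S)\le4b$.

Delete from $F_S$ the rows and columns at broken positions. This lowers the rank by at most $4br$ and leaves a submatrix of $\hat F_Z$. A $0/1$ matrix of rank at most $b$ modulo $3$ has at most $3^b$ distinct rows, so its rank over $\Q$ is at most $3^b$.
\end{proof}

A {\em task} for $\pi$ is a list system for $\hat F$, with modulus $m\ge2$, together with a Boolean circuit $C_j$ for each position $j$ that holds a read event. A {\em solution} of the task is a solution $(d,u)$ of the list system such that each $C_j$ accepts the residues $(Fd)_{(j,x)}$ of the readings at $j$.

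\begin{lemma}\label{lem:simulate}
Given $\pi$ and a task for $\pi$, with $m$ in unary, one can compute in polynomial time an automaton $\A$ and a word $w$ such that the following are equivalent: the task has a solution; $w\in L(\A)$; $L(\A)\neq\emptyset$. The automaton has a one-letter alphabet and a single path, whose pattern is $\pi$. Moreover, $t_\A=(2\ell+1)m$, and $\prm(\A)$ depends only on $\pi$.
\end{lemma}

\begin{proof}
The stopwatches are those of $\pi$ and two scratch stopwatches $y,z$. All have bound $t:=(2\ell+1)m$. The states, in the order of the path, are
$$
\textit{start},\ q_1,\ q_1',\ \ldots,\ q_\ell,\ q'_\ell,\ q_{\ell+1},\ \textit{accept}.
$$
If event $j$ is $\erun(Y)$, then $Y$ is active in $q_j$. Proper stopwatches are active nowhere else. The stopwatch $y$ is never active, and $z$ is always active.

The last transition has no guard. Every other transition checks $z<m$ and resets $z$. So waiting in a state amounts to guessing an element of $\Z_m$. The time spent in {\em start} is the guess for $u_1$, and the time in $q'_j$ is the guess for $u_{j+1}$. If $j$ is a source, the time in $q_j$ is the guess for~$d_j$. Below, all sums and list conditions are taken modulo $m$.

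The transition from {\em start} checks $z\in U_{u_1}$ and assigns $y:=z$. We maintain that $y=u_j$ on entering $q_j$. The transition from $q_j$ depends on event $j$.
\begin{enumerate}\itemsep=0pt
\item[--] For $\erun(Y)$, it checks $z\in U_{d_j}$ and assigns $y:=y+z$.
\item[--] For $\eset(x)$, it does the same and also assigns $x:=z$.
\item[--] For $\ereset(x)$, it resets $x$.
\item[--] For $\eread(R)$, it checks $x+y\in U_{(j,x)}$ for all $x\in R$, and it checks $C_j$.
\end{enumerate}
The transition from $q'_j$ checks $z\in U_{u_{j+1}}$ and $y+z\in U_{v_j}$, and assigns $y:=z$.

The pattern of the path is $\pi$. Proper stopwatches stay below $\ell m$, so they never reach their bound. Hence $x$ shows $(Fd)_{(j,x)}$ at reading $(j,x)$, and a computation reaches $q_{\ell+1}$ if and only if its guesses form a solution. It does so in less than $t$ time units and can then wait arbitrarily long. Let $w$ be the word of length $t$.
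\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We can assume that $k\ge2$ and that $G$ has a vertex. Enumerate $\Pat$ until a pattern $\pi$ appears such that
\begin{enumerate}\itemsep=0pt
\item[(1)] some read event of $\pi$ has rank at least $k$, or
\item[(2)] $M(\hat F)$ has the cycle matroid of $H_{q(k)}$ as a minor.
\end{enumerate}
Such a pattern exists. Otherwise Theorem~\ref{thm:grid} and Lemma~\ref{lem:widths} would bound the width of $\Pat$. Both conditions are decidable, so $\pi$ is computable from $k$.

In case (2), take the list system of Lemma~\ref{lem:lists} for $\hat F$, together with circuits that accept everything.

In case (1), choose $k$ linearly independent rows of the read event, say at position $j$. They have a non-zero $k\times k$ subdeterminant of absolute value at most $k!$. Let $m$ be the least prime above $k!$ and $|V(G)|$. The rows remain independent modulo $m$, so the corresponding readings can take any $k$ values in $\Z_m$. Regard $V(G)$ as a subset of $\Z_m$, and let $C_j$ check that these $k$ values are pairwise adjacent vertices. Let the lists and the other circuits impose no condition.

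In both cases the task has a solution if and only if $G$ has a $k$-clique. Apply Lemma~\ref{lem:simulate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} shows that (a) implies (b), and (b) implies (c) because $c_\A\le\prm(\A)$. If (c) holds and (a) fails, then Theorem~\ref{thm:lower} puts \textsc{Clique} in $\FPT$. For scheduling, note that the case $n=0$ is model-checking.
\end{proof}

\subsection{A variation without scratch stopwatches}

The scratch stopwatches keep the number of states small. If the parameter is just $c_\A$, they can be traded for states.

\begin{proposition}\label{prop:noscratch}
Assume $\FPT\neq\W[1]$ and let $\Pat$ be a recursively enumerable set of patterns. Consider model-checking for the automata in $\SWA(\Pat)$ that have no scratch stopwatches. If $\Pat$ has bounded width, this is solvable in time $2^{O(c_\A)}\cdot N^{O(1)}$. Otherwise it is not solvable in time $f(c_\A)\cdot N^{O(1)}$ for any computable $f$.
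\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}. For the second it suffices to replace the construction in Lemma~\ref{lem:simulate}. We use only the stopwatches of $\pi$, with bound $\ell m+1$, and the alphabet $\{a,b,\#\}$.

There are {\em hub} states $(j,u,e)$ for $j\in[\ell+1]$, $u\in U_{u_j}$ and $0\le e\le(j-1)m$. Here $e$ records the time elapsed. The hubs and {\em start} have label $\#$ and no active stopwatches. From {\em start} there are transitions to all hubs $(1,u,0)$.

Consider a hub $(j,u,e)$ with $j\le\ell$. Choose $u'\in U_{u_{j+1}}$ and, if $j$ is a source, a number $d\in[m]$ whose residue lies in $U_{d_j}$. For each such choice that respects the list $U_{v_j}$, add the following.
\begin{enumerate}\itemsep=0pt
\item[--] If event $j$ is $\erun(Y)$, add a path to $(j+1,u',e+d)$ through $d$ new states, in which exactly $Y$ is active.
\item[--] Otherwise add one transition to $(j+1,u',e)$. According to the event, it assigns $x:=d$, or resets $x$, or checks $C_j$ and $x+u\in U_{(j,x)}$ for all $x\in R$.
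\end{enumerate}
From $(\ell+1,u,e)$ add a path to {\em accept} through $\ell m-e$ new states without active stopwatches.

Every path of the automaton has pattern $\pi$ and passes exactly $\ell m$ new states. Using the recorded times, label these so that they alternate between $a$ and $b$ along every path, starting with $a$. Let $w$ be the alternating word $abab\cdots$ of length $\ell m$.

A computation on $w$ spends no time in states labeled $\#$, and at most one unit in any new state. So it spends exactly one unit in each new state on its path. The durations are therefore the chosen numbers $d$, and $w$ is accepted if and only if the task has a solution. The automaton is computable in polynomial time, and $c_\A$ depends only on $\pi$.
\end{proof}

\end{document}
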